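# Sensor position tolerance for reaction-diffusion-ODE systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional reaction-diffusion equation with constant coefficients is stabilized by a linear time-invariant ODE through a Dirichlet input and a pointwise flux measurement. This paper asks how large a constant error in the sensor position the best such controller, of any order, can tolerate. The answer is given to exponential order as the number $N$ of unstable modes grows. With the actuator at the left end of $[0,1]$, the tolerance at almost every position $\theta$ is $\exp(-(2-\theta)v_0N+o(N))$, where $v_0=2\sqrt2\log(1+\sqrt2)$. At a quotient of two odd integers it is exponentially larger, with an explicit exponent that depends on the denominator. All other fixed positions are also settled, as is the best tolerance within any prescribed segment. For instance, the best positions in $[0.45,0.55]$ converge to the midpoint, where no stabilizing controller exists.

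## I. Introduction

Unstable thermal and chemical processes are often regulated with one actuator, one point sensor and a finite-dimensional controller. Design methods [4], [5] and stability tests [8] for such loops treat the sensor position as known. Bajodek, Lhachemi and Valmorbida [1] look instead for parameters that make the loop unstable. In their second example, a given controller fails when the sensor is moved. This raises a question about the plant itself: how large a displacement can the best controller survive?

Optimal robustness to a real parameter has been studied by analytic interpolation, notably for uncertain gains [6], delays [10] and more general sets [11]. Sensor placement is known to limit robustness through right half-plane zeros [9], and the loss of stabilizability of a strongly unstable parabolic model was examined in [7]. Dolecki [2] showed that pointwise observability of the heat equation depends on the arithmetic of the sensor position, through small modal output coefficients. To our knowledge, the optimal tolerance to a position error has not been determined in this literature.

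In this paper, we compute its exponential rate for the system of [1], as the number of unstable modes grows. The controllers are linear and time-invariant, with no bound on their order or gain. The rate is discontinuous on a dense set of positions, and small output coefficients do not explain this. For example, these coefficients have the same moduli at $1/3$ and at $2/3$. Yet $2/3$ obeys the generic law, while $1/3$ beats it by an exponential factor.

Section II states the problem and defines the exponents. Section III gives instability conditions valid for every controller. Section IV constructs matching controllers and deduces the main results, Theorems 3 and 4. Section V treats two examples.

*Notation:* We write $\mathrm i=\sqrt{-1}$ and $\sec=1/\cos$. Fractions are in lowest terms, $k$ is an integer, and branches are principal. A function $f$ is called real if $f(\bar\zeta)=\overline{f(\zeta)}$. The symbols $\lesssim$ and $\gtrsim$ hide positive factors independent of $N$ and of the running variable.

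## II. Problem statement

### A. Interconnected system

Consider the system of [1],

$$
\begin{cases}
\dot x(t)=Ax(t)+B\,\partial_\theta z(t,\theta_o),\\
\partial_tz(t,\theta)=(\nu\partial_{\theta\theta}+\lambda)z(t,\theta),\qquad \theta\in(0,\theta_i),\\
z(t,0)=Cx(t),\qquad z(t,\theta_i)=0,
\end{cases}\tag{1}
$$

where the real triple $(A,B,C)$, of any order $n_x$, is the controller. After rescaling space and time, $\nu=\theta_i=1$ and $\lambda=\pi^2N^2$. In the original units, $N=\frac{\theta_i}{\pi}\sqrt{\lambda/\nu}$. We assume that the real number $N$ is at least $1$. The nonnegative open-loop eigenvalues are $s_k=\pi^2(N^2-k^2)$ for $1\le k\le N$. From now on, $\theta\in[0,1]$ denotes the sensor position.

Set $d(s)=\det(sI-A)$, $n(s)=C\,\mathrm{adj}(sI-A)B$ and $s=\pi^2(N^2-\zeta^2)$. The PDE component of an eigenvector is a multiple of $\sin(\pi\zeta(1-\cdot))/(\pi\zeta)$. The remaining $n_x+1$ linear equations have determinant

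$$
F_\theta(\zeta)=d(s)\frac{\sin\pi\zeta}{\pi\zeta}+n(s)\cos\big((1-\theta)\pi\zeta\big).\tag{2}
$$

This is the characteristic function of [1] with its denominator cleared. The semigroup is analytic and its generator has compact resolvent [1, Sec. II-B]. Hence (1) is globally asymptotically stable if and only if $F_\theta$ has no zero in $N\overline\Omega$, where

$$\Omega=\{y\in\mathbb C:\ \mathrm{Re}(y^2)<1\}.$$

### B. Tolerance

**Definition 1.** An interval $J\subset[0,1]$ is *admissible* if one triple $(A,B,C)$ makes (1) globally asymptotically stable for every sensor position in $J$. The *tolerance* at $\theta$ is

$$\rho_N(\theta)=\sup\{r\in[0,1]:\ [\theta-r,\theta+r]\cap[0,1]\text{ is admissible}\},$$

with $\sup\emptyset=0$.

For $1\le k\le N$, we have $F_\theta(k)=(-1)^kn(s_k)\cos k\pi\theta$. An admissible interval therefore contains no zero of $\cos k\pi\theta$, which gives

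$$\rho_N(\theta)\le\frac{|\cos k\pi\theta|}{2k},\qquad 1\le k\le N.\tag{3}$$

For almost every $\theta$, this detectability bound is only polynomially small in $N$.

**Problem 1.** Determine $\log\rho_N(\theta)$ up to $o(N)$ as $N\to\infty$, both at a fixed position and at the best position of a given segment.

### C. Exponents and auxiliary estimates

On $\Omega$, define

$$V(y)=2r\,\mathrm{artanh}(1/r)-2y\,\mathrm{artanh}\,y,\qquad r=\sqrt{2-y^2}.\tag{4}$$

Put $U(y)=\mathrm{Re}\,V(y)-\pi|\mathrm{Im}\,y|$ and

$$v(\eta)=V(\mathrm i\eta)=2\sqrt{2+\eta^2}\;\mathrm{artanh}\frac1{\sqrt{2+\eta^2}}+2\eta\arctan\eta .$$

Then $v_0:=v(0)=2\sqrt2\log(1+\sqrt2)\approx2.4929$.

**Lemma 1.** The function $V$ is even, real, holomorphic on $\Omega$ and continuous on $\overline\Omega$. Moreover:

(a) $U>0$ on $\Omega$, $U=0$ on $\partial\Omega$, and $U\to0$ at infinity.

(b) $\mathrm{Re}\,V(x+\mathrm i\eta)$ is strictly decreasing in $|x|$.

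(c) $v''(\eta)=-V''(\mathrm i\eta)>0$ for all real $\eta$.

*Proof:* See Appendix A. $\square$

Let $\kappa(\theta)=1/q$ if $\theta=p/q$ with $p$ odd, and $\kappa(\theta)=0$ otherwise. The answer to Problem 1 involves

$$\gamma(\theta)=\inf_{\eta\ge0}\big\{(2-\theta)v(\eta)-\pi\kappa(\theta)\eta\big\},\tag{5}$$

$$m_N(\theta)=\max_{0\le k\le N}\big\{(2-\theta)NV(k/N)-\log|\cos k\pi\theta|\big\}.\tag{6}$$

Since $v$ is convex and $v'(0)=0$, we have $\gamma(\theta)=(2-\theta)v_0$ when $\kappa(\theta)=0$, and $\gamma(\theta)<(2-\theta)v_0$ otherwise. For $\theta<1$, the inequalities $v(\eta)\ge\pi\eta$ and $\kappa(\theta)\le1-\theta$ show that $\gamma(\theta)\ge v_0$ and that the infimum is attained. The minimizer $\eta_*$ is unique by (c). Finally, $\gamma(1)=0$ by (a).

The next identity is the source of the arithmetic in (5). Near a fraction with odd numerator, the frequencies of the sequence $\sec k\pi\theta$ stay away from zero.

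**Lemma 2.** Let $\theta_N\to p/q$ with $p$ odd, and put $\phi=\pi N(q\theta_N-p)$. Set $D(y)=\cos\phi y$ if $q$ is odd, and $D(y)=-\mathrm i\sin\phi y$ if $q$ is even. For $0\le j<q$, let $\psi_j\in[0,2\pi)$ be congruent to $\pi+(2j+1-q)\pi\theta_N$ modulo $2\pi$. Then

$$D(k/N)=\cos(k\pi\theta_N)\sum_{j=0}^{q-1}(-1)^je^{\mathrm i\psi_jk}.\tag{7}$$

The $\psi_j$ converge, in some order, to $\pi/q,3\pi/q,\dots,(2q-1)\pi/q$. For large $N$, $\psi_{q-1-j}=2\pi-\psi_j$.

*Proof:* By telescoping,

$$2\cos x\sum_j(-1)^je^{\mathrm i(2j+1-q)x}=e^{-\mathrm iqx}-(-1)^qe^{\mathrm iqx}.$$

At $x=k\pi\theta_N$ we have $e^{\mathrm iqx}=(-1)^ke^{\mathrm i\phi k/N}$, which gives (7). Modulo $2\pi$, $\psi_j$ tends to $(2j+1)p\pi/q$, and multiplication by $p$ permutes the odd residues modulo $2q$. The last claim follows from the definition. $\square$

Our contours are boundaries of the sets

$$K(\tau,h)=\{y:\ \mathrm{Re}(y^2)\le\tau^2,\ |\mathrm{Im}\,y|\le h\}.$$

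Suppose that $\beta\le1$, $\tau$ and $h$ are bounded below by a positive constant, and that $|\sin\beta\pi N\tau|\ge1/2$. Then, for large $N$,

$$|\sin\beta\pi\zeta|\gtrsim e^{\beta\pi|\mathrm{Im}\,\zeta|}\quad\text{on }N\partial K(\tau,h).\tag{8}$$

Indeed, $|\sin(x+\mathrm i\eta)|^2=\sin^2x+\sinh^2\eta$, and $|\mathrm{Re}\,\zeta|=N\tau+O(1/N)$ on the part of the contour where $|\mathrm{Im}\,\zeta|\le1$.

## III. Instability analysis

### A. Phase condition

Stability on a whole interval yields an estimate that does not depend on the controller.

**Lemma 3.** Let one controller stabilize all positions in $[\theta_1,\theta_2]$. There is an even, real, holomorphic function $u$ on $N\Omega$ with $e^u=F_{\theta_2}/F_{\theta_1}$ and $u(0)=0$, such that

$$|\mathrm{Im}\,u(\zeta)|<14\quad\text{whenever}\quad\pi|\zeta|(\theta_2-\theta_1)\le1 .$$

*Proof:* Take $u=\int_{\theta_1}^{\theta_2}\partial_\theta F_\theta/F_\theta\,\mathrm d\theta$. Then $\mathrm{Im}\,u(\zeta)$ is the change of argument of $\theta\mapsto F_\theta(\zeta)$. This map is constant if $\zeta\,n(s)=0$. Otherwise,

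$$F_\theta=\tfrac12n(s)\,w^{-1}(w-w_1)(w-w_2),\qquad w=e^{\mathrm i\pi(1-\theta)\zeta},$$

where $w_1,w_2$ do not depend on $\theta$ and do not lie on the curve $w$.

The arguments of $w$ and of $\partial_\theta w$ vary by at most $1$. Hence the projection of $w$ on its initial tangent is strictly monotone, and the curve meets each line orthogonal to that tangent at most once. The argument of $w-w_j$ thus changes by at most $2\pi$. The total is at most $4\pi+1<14$. $\square$

### B. Summation condition

A *test sequence* consists of functions $t_N$ holomorphic on $\Omega$, with $t_N(0)=0$ and $|t_N|\le e^{o(N)}$ on each compact subset.

**Lemma 4.** Let $N\to\infty$ along a sequence, with $\theta_N\to\theta<1$, $\varepsilon_N>0$ and $N\varepsilon_N\to0$. Assume that $[\theta_N-\varepsilon_N,\theta_N+\varepsilon_N]$ is admissible, and fix $\delta>0$. Along a subsequence, there are $\tau_N\to\tau\in(0,1)$ with the following properties.

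First, $|\sin\pi N\tau_N|\ge1/2$, and $U\le\delta$ wherever $\tau_N^2\le\mathrm{Re}(y^2)\le1$. Second, with $a=2-\theta_N$, the sums

$$S_N=\sum_{|k|<N\tau_N}\sec(k\pi\theta_N)\,e^{aNV(k/N)}\,t_N(k/N)\tag{9}$$

satisfy, for every test sequence,

$$\varepsilon_N|S_N|\le e^{2\delta N+o(N)}.\tag{10}$$

*Proof:* Write $\alpha=1-\theta_N$ and $\varepsilon=\varepsilon_N$, and let $u_N$ be given by Lemma 3. The functions $u_N(Ny)$ vanish at $0$, and their imaginary parts are eventually bounded by $14$ on each compact subset of $\Omega$. A subsequence therefore converges locally uniformly to some $u_\infty$ with $u_\infty(0)=0$. In particular, the zeros of $1+e^{u_\infty}$ are isolated.

By Lemma 1(a), we can choose $\tau<1$ and $h$ such that $\partial K(\tau,h)$ avoids these zeros and $U\le\delta$ outside the interior of $K(\tau,h)$. Next, choose $\tau\le\tau_N\le\tau+O(1/N)$ with

$$|\sin\pi N\tau_N|\ge\tfrac12,\qquad|\sin\alpha\pi N\tau_N|\ge\tfrac12 .$$

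This is possible because, in the variable $N\tau_N$, the second condition holds on intervals of length at least $2/3$ that recur with period $1/\alpha$. The first fails only on separate intervals of length $1/3$.

On $\Gamma=N\partial K(\tau_N,h)$ we now have $|u_N|\lesssim1$ and $|1+e^{u_N}|\gtrsim1$, and (8) holds for $\beta=1$ and $\beta=\alpha$.

Let $Y=n/F_{\theta_N}$, which is holomorphic on $N\Omega$. By (2), $F_{\theta_N\pm\varepsilon}/F_{\theta_N}=1+Y\Delta_\pm$, where, uniformly on $\Gamma$,

$$\Delta_\pm=\cos((\alpha\mp\varepsilon)\pi\zeta)-\cos\alpha\pi\zeta=\pm\varepsilon\pi\zeta\sin(\alpha\pi\zeta)\,(1+o(1)).$$

Since $Y(\Delta_+-e^{u_N}\Delta_-)=e^{u_N}-1$, we obtain

$$|Y(\zeta)|\lesssim(\varepsilon N)^{-1}e^{-\alpha\pi|\mathrm{Im}\,\zeta|}\quad\text{on }\Gamma.\tag{11}$$

Whatever the controller, $Y(k)=(-1)^k\sec k\pi\theta_N$ for $0<|k|<N$. As $t_N(0)=0$, the residue theorem gives

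$$S_N=\frac1{2\mathrm i}\oint_\Gamma\frac{Y(\zeta)\,e^{aNV(\zeta/N)}\,t_N(\zeta/N)}{\sin\pi\zeta}\,\mathrm d\zeta .$$

By (8), (11) and $a=1+\alpha$, the integrand is $\lesssim(\varepsilon N)^{-1}e^{aNU(\zeta/N)}|t_N(\zeta/N)|$ in modulus. The contour has length $O(N)$ and $aU\le2\delta$ on it, so (10) follows. $\square$

### C. Instability for every controller

**Theorem 1.** As $N\to\infty$:

(i) If $\theta_N\to\theta$ in $[0,1]$, then $\rho_N(\theta_N)\le e^{-\gamma(\theta)N+o(N)}$.

(ii) If $\theta\in[0,1]$ is irrational, then $\rho_N(\theta)\le e^{-m_N(\theta)+o(N)}$.

*Proof:* The case $\theta=1$ is trivial, so let $\theta<1$. In (ii), put $\theta_N=\theta$. Fix a small $\delta>0$. It suffices to show that every sequence $N\to\infty$ has a subsequence on which the bound holds with $5\delta N$ in place of $o(N)$.

We may assume $\rho_N(\theta_N)>0$. Put $\varepsilon_N=\rho_N(\theta_N)/N$, so that $N\varepsilon_N\to0$ by (3). If $\theta_N<\varepsilon_N$, replace $\theta_N$ by $\varepsilon_N$. For large $N$ this occurs only when $\theta=0$. Lemma 4 now applies, and it remains to choose test sequences that make $S_N$ large.

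*Proof of (i) when $\kappa(\theta)=0$.* Choose an odd integer $j=2m+1>0$ such that $\mathrm{dist}(j\theta,2\mathbb Z)<\delta$ and $l\theta\notin\mathbb Z$ for $1\le l\le m$. For irrational $\theta$, this is possible because its odd multiples are dense modulo $2$. For $\theta=p/q$ with $p$ even, take $j=q$. Let $\mu=\mathrm{dist}(j\theta_N,2\mathbb Z)$ and

$$t_N(y)=y^2\cos(\mu\pi Ny)\,e^{-\mu NV(y)} .$$

By Lemma 1(a), $|t_N(y)|\le|y|^2$. We have $\cos\mu\pi k=\cos jk\pi\theta_N$ and $\cos jx/\cos x=\sum_{|l|\le m}(-1)^{m-l}e^{2\mathrm ilx}$. Therefore

$$S_N=e^{(a-\mu)Nv_0}\sum_{|l|\le m}(-1)^{m-l}\sum_{|k|<N\tau_N}\omega(k/N)\,e^{2\mathrm ilk\pi\theta_N},$$

where $\omega(y)=y^2e^{(a-\mu)N(V(y)-v_0)}$.

On $[-\tau_N,\tau_N]$, Lemma 1 gives $y^2\lesssim v_0-V(y)\lesssim y^2$ and $|V'(y)|\lesssim|y|$. Hence the inner sum for $l=0$ is $\gtrsim N^{-1/2}$, while the maximum and the total variation of $\omega$ are $\lesssim N^{-1}$. For $l\ne0$, $l\theta_N$ stays away from $\mathbb Z$, so Abel summation bounds the inner sum by $O(N^{-1})$. Thus $|S_N|\gtrsim N^{-1/2}e^{(a-\delta)Nv_0}$, and (10) gives the claim.

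*Proof of (i) when $\theta=p/q$ with $p$ odd.* Here $q\ge2$ and $\eta_*>0$. Take $\delta<U(\mathrm i\eta_*)$. With the notation of Lemma 2, let $t_N(y)=y^{q+1}D(y)$. This is a test sequence because $\phi=o(N)$. By (7),

$$S_N=\sum_j(-1)^jT(\psi_j),\qquad T(\psi)=\sum_{|k|<N\tau_N}(k/N)^{q+1}e^{aNV(k/N)+\mathrm i\psi k}.$$

The substitution $k\to-k$ shows that the terms of indices $j$ and $q-1-j$ are equal.

Let $\psi_*=\min_j\psi_j$, which tends to $\pi/q$. Let $\gamma_N$ be the minimum of $av(\eta)-\psi_*\eta$, attained at $\eta_N$. Then $\eta_N\to\eta_*$ and $\gamma_N\to\gamma(\theta)$. By residues,

$$T(\psi)=N\oint_{\partial K(\tau_N,\eta_N)}\frac{y^{q+1}e^{N(aV(y)+\mathrm i\psi y)}}{e^{2\pi\mathrm iNy}-1}\,\mathrm dy.\tag{12}$$

Let $\psi_*\le\psi\le2\pi-\psi_*$. By (8) and Lemma 1(b), the integrand is $O(e^{Ng})$, where:

- on the two hyperbolic arcs, $g=a\delta+(a\pi-\psi_*)\eta_N=\gamma_N-a(U(\mathrm i\eta_N)-\delta)$;
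- on the upper side, $g=\gamma_N-(\psi-\psi_*)\eta_N$;
- on the lower side, $g=\gamma_N-(2\pi-\psi-\psi_*)\eta_N$.

Consequently, the frequencies other than $\psi_*$ and $2\pi-\psi_*$ contribute $O(e^{(\gamma_N-c)N})$ for some $c>0$. The same holds for all parts of $T(\psi_*)$ except the upper side.

On that side, the denominator in (12) is $-1$ up to an exponentially small error. Consider the phase

$$\Phi_N(x)=aV(x+\mathrm i\eta_N)+\mathrm i\psi_*(x+\mathrm i\eta_N).$$

It satisfies $\Phi_N(0)=\gamma_N$, $\Phi_N'(0)=0$ and $\Phi_N''(0)=-av''(\eta_N)<0$. Its real part is strictly decreasing in $|x|$. These phases converge, with their derivatives, to a phase with the same properties. Laplace's method therefore applies uniformly and yields

$$|T(\psi_*)|\sim\eta_*^{q+1}\sqrt{\frac{2\pi N}{av''(\eta_*)}}\;e^{N\gamma_N}.$$

The two dominant terms of $S_N$ are equal, so $|S_N|\gtrsim e^{N\gamma_N}$. Again (10) gives the claim.

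*Proof of (ii).* Let $k_0$ attain the maximum in (6). If $m_N\le(av_0+\delta)N$, part (i) suffices. If $k_0\ge N\tau_N$, then $V(k_0/N)\le\delta$ and (3) suffices. In the remaining case, $0<k_0<N\tau_N$. Set

$$Z=\{k:\ |k|\le N,\ k\ne k_0,\ |\cos k\pi\theta|\le1/N\},\qquad t_N(y)=y\prod_{k\in Z}\frac{Ny-k}{k_0-k}.$$

By equidistribution of $k\theta$ modulo $1$, the cardinality $\ell$ of $Z$ is $o(N)$. Also, $\prod_{k\in Z}|k_0-k|\ge\ell!/2^\ell$. On each compact set, therefore, $|t_N|\lesssim(cN)^\ell/\ell!=e^{o(N)}$ for some constant $c$.

In (9), the term $k_0$ has modulus at least $e^{m_N}/N$. The terms in $Z$ vanish, and the others total at most $e^{av_0N+o(N)}$. Hence $|S_N|\gtrsim e^{m_N}/N$, and (10) completes the proof. $\square$

## IV. Stability analysis

### A. Interpolation condition

The estimate (11) is nearly sufficient for robust stability. The argument follows the usual Bézout and small-gain approach [13].

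**Lemma 5.** Let $\theta\in[0,1]$, $\alpha=1-\theta$, $0<\delta<1$ and $L\ge1$. Suppose that $Y$ is even, real and holomorphic near $N\overline\Omega$, and that

$$Y(k)\cos\alpha\pi k=1\quad(1\le k\le N),\qquad|Y(\zeta)|\le Le^{-(\alpha+\delta)\pi|\mathrm{Im}\,\zeta|}\quad(\zeta\in N\overline\Omega).\tag{13}$$

Then $\rho_N(\theta)\ge\varepsilon:=\delta/(10NL)$.

*Proof:* For $\theta'\in J=[\theta-\varepsilon,\theta+\varepsilon]\cap[0,1]$, put

$$\tilde F_{\theta'}=1+Y\big(\cos((1-\theta')\pi\zeta)-\cos\alpha\pi\zeta\big).$$

On $N\overline\Omega$ we have $|\zeta|\le N+\sqrt2\,|\mathrm{Im}\,\zeta|$. Hence

$$|\tilde F_{\theta'}-1|\le L\varepsilon\pi|\zeta|e^{-\delta\pi|\mathrm{Im}\,\zeta|/2}\le L\varepsilon\Big(\pi N+\frac{2\sqrt2}{e\delta}\Big)<\frac12 .$$

Appendix B provides one triple $(A,B,C)$ and a zero-free function $G$ such that $|F_{\theta'}/G-\tilde F_{\theta'}|\le1/4$ on $N\overline\Omega$ for all $\theta'\in J$. None of these $F_{\theta'}$ vanishes there, so $J$ is admissible. $\square$

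### B. Construction of the interpolants

We use Lagrange interpolation with a multiplier, in the spirit of the moment method [3].

**Theorem 2.** As $N\to\infty$:

(i) If $\theta\in[0,1]$ is not a fraction with even denominator, then $\rho_N(\theta)\ge e^{-m_N(\theta)+o(N)}$.

(ii) Let $p$ be odd and $\theta_N=p/q+\xi/N\in[0,1]$, where $\xi$ is fixed and

$$|\xi|<\frac1{2q}\ \text{ if $q$ is odd},\qquad0<|\xi|<\frac1q\ \text{ if $q$ is even}.\tag{14}$$

Then $\rho_N(\theta_N)\ge e^{-\gamma(p/q)N+o(N)}$.

*Proof:* In (i), put $\theta_N=\theta$. Fix $\delta\in(0,1)$. Let $b=2-\theta_N+\delta$, and let $M\in[N+1,N+2)$ belong to $\frac12+\mathbb Z$. Define $\chi(\zeta)=e^{bMV(\zeta/M)}$. By Lemma 1(a), $|\chi(\zeta)|\ge e^{b\pi|\mathrm{Im}\,\zeta|}$ on $M\overline\Omega$. For real data $y_k=y_{-k}$, the function

$$Y(\zeta)=\frac{\sin\pi\zeta}{\pi\chi(\zeta)}\sum_{|k|<M}\frac{(-1)^ky_k\,\chi(k)}{\zeta-k}\tag{15}$$

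is even, real and holomorphic on $M\Omega$, and $Y(k)=y_k$.

*Proof of (i).* Take $y_k=(-1)^k\sec k\pi\theta$ for $|k|\le N$, and $y_k=0$ otherwise. Since $|\sin\pi\zeta|\le\pi|\zeta-k|e^{\pi|\mathrm{Im}\,\zeta|}$, condition (13) holds with

$$L=\sum_{|k|\le N}\chi(k)|\sec k\pi\theta|\le e^{m_N(\theta)+\delta v_0N+o(N)}.$$

Here we used the uniform continuity of $V$ on $[-1,1]$. Apply Lemma 5 and let $\delta\to0$.

*Proof of (ii).* The data now extend to a holomorphic function of reduced growth, which produces cancellation in (15). With the notation of Lemma 2, where $\phi=q\pi\xi$, set

$$E(\zeta)=\frac1{D(\zeta/N)}\sum_{j=0}^{q-1}(-1)^je^{\mathrm i(\psi_j-\pi)\zeta}.$$

The symmetry of the $\psi_j$ makes $E$ even and real. By (14), for large $N$ the only possible zero of $D(\zeta/N)$ in $M\overline\Omega$ is a simple zero at the origin. This singularity is removable because $E$ is even. By (7), $E(k)=(-1)^k\sec k\pi\theta_N$ for $0<|k|<M$. We take $y_k=E(k)$ in (15).

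Fix $h>0$. Since $|\psi_j-\pi|\le\pi-\pi/q+O(1/N)$,

$$|E(\zeta)|\lesssim Ne^{(1-1/q)\pi|\mathrm{Im}\,\zeta|}\quad\text{on }MK(1,h+1).\tag{16}$$

This is direct for $|\zeta|\ge1$, and follows from the maximum principle for $|\zeta|<1$.

Given a noninteger $\zeta\in N\overline\Omega$, choose $h'\in\{h,h+2/M\}$ with $\big||\mathrm{Im}\,\zeta|-Mh'\big|\ge1$. Let $\Gamma=M\partial K(1,h')$. Then $|w-\zeta|\gtrsim1$ for $w\in\Gamma$. On the arcs, this follows from $|w^2-\zeta^2|\ge M^2-N^2\ge M$ and $|w|\lesssim M$. As $\chi$ is continuous up to $\Gamma$, the residue theorem gives

$$Y(\zeta)=\mathbf 1_{\{\zeta\text{ inside }\Gamma\}}E(\zeta)+\frac{\sin\pi\zeta}{\chi(\zeta)}\,\frac1{2\pi\mathrm i}\oint_\Gamma\frac{E(w)\chi(w)}{\sin\pi w}\,\frac{\mathrm dw}{\zeta-w}.$$

Put $g=bv(h)-\pi h/q$, and note that $g\ge(b-1/q)\pi h$. By (8) and (16), on $\Gamma$,

$$\Big|\frac{E(w)\chi(w)}{\sin\pi w}\Big|\lesssim N\,e^{bM\,\mathrm{Re}\,V(w/M)-\pi|\mathrm{Im}\,w|/q}\lesssim Ne^{Ng}.$$

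The last step uses Lemma 1(b) on the horizontal sides and $U=0$ on the arcs. For $\zeta$ inside $\Gamma$, (16) also gives $|E(\zeta)|\lesssim Ne^{Ng}e^{-(b-1)\pi|\mathrm{Im}\,\zeta|}$.

Thus (13) holds with $L\lesssim N^2e^{Ng}$, at integer points by continuity. Apply Lemma 5, let $\delta\to0$, and take the infimum over $h>0$. $\square$

### C. Exact exponents

The two bounds match and solve Problem 1.

**Theorem 3.** Fix $\theta\in[0,1]$ and let $N\to\infty$.

(i) If $\theta$ is a fraction with odd denominator, or an irrational number that is not a Liouville number, then

$$\rho_N(\theta)=e^{-\gamma(\theta)N+o(N)} .$$

Here $\gamma(\theta)=(2-\theta)v_0$, except at quotients of two odd integers, where it is strictly smaller.

(ii) For every irrational $\theta$, $\rho_N(\theta)=e^{-m_N(\theta)+o(N)}$.

(iii) If $\theta=p/q$ with $q$ even, then $\rho_N(\theta)=0$ for $N\ge q/2$.

*Proof:* Item (iii) is (3) with $k=q/2$. Item (ii) combines Theorems 1(ii) and 2(i).

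In item (i), the upper bound is Theorem 1(i). For a quotient of odd integers, the lower bound is Theorem 2(ii) with $\xi=0$. In the other cases, $|\sec k\pi\theta|$ grows at most polynomially. Then $m_N(\theta)=(2-\theta)v_0N+o(N)$, and Theorem 2(i) applies. $\square$

**Theorem 4.** Let $I\subset[0,1]$ be a closed interval of positive length. Then $\gamma$ attains its minimum on $I$, and, as $N\to\infty$,

$$\sup_{\theta\in I}\rho_N(\theta)=\exp\Big(-N\min_I\gamma+o(N)\Big).$$

If positions $\theta_N\in I$ achieve this supremum up to a factor $e^{o(N)}$, all their accumulation points minimize $\gamma$ on $I$.

*Proof:* Let $\theta\in I$. If $\kappa(\theta)>0$, apply Theorem 2(ii) with a small $\xi\neq0$ whose sign keeps $\theta_N$ in $I$. If $\kappa(\theta)=0$, approximate $\theta$ in $I$ by fractions with even numerator and use Theorem 3(i). In both cases $\sup_I\rho_N\ge e^{-\gamma(\theta)N+o(N)}$. This gives the lower bound with $\inf_I\gamma$.

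Conversely, every sequence of nearly optimal positions has a subsequence converging to some $\theta\in I$. Along any such subsequence, Theorem 1(i) gives $\sup_I\rho_N\le e^{-\gamma(\theta)N+o(N)}$. This proves the upper bound and forces $\gamma(\theta)=\inf_I\gamma$. $\square$

**Remark 1.** By Theorem 1(i), equality holds in Theorem 2(ii). The improved exponent thus persists at distances of order $1/N$ from a fraction with odd numerator. If the denominator is even, the tolerance at these neighboring points is exponentially larger than the generic one, although it is zero at the fraction itself.

## V. Numerical results

### A. Positions near the midpoint

The minimizer in (5) solves the scalar equation $(2-\theta)v'(\eta)=\pi\kappa(\theta)$. It gives the following rounded values.

| $\theta$ | $0$ | $1/3$ | $1/2$ | $3/5$ | $2/3$ | $3/4$ |
|---|---|---|---|---|---|---|
| $(2-\theta)v_0$ | 4.99 | 4.15 | 3.74 | 3.49 | 3.32 | 3.12 |
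| $\gamma(\theta)$ | 4.99 | 4.05 | 3.48 | 3.45 | 3.32 | 3.04 |

**Example 1.** Take $I=[0.45,0.55]$. The choice $\eta=0.34$ in (5) gives $\gamma(1/2)<3.49$.

Every other point of $I$ has $\kappa\le1/10$ and $2-\theta\ge1.45$. Since $v'(\eta)\ge2\arctan\eta$, its minimizer satisfies $\eta_*<0.11$. Hence $\gamma(\theta)\ge1.45v_0-0.011\pi>3.57$.

By Theorem 4, the best positions in $I$ converge to $1/2$. At that point the first mode is invisible, since $F_{1/2}(1)=0$ for every controller.

### B. A collocated sensor

The largest value of $\gamma$ occurs when the sensor is at the actuator. The restriction is already severe for small $N$.

**Example 2.** For $N=5$ and $r=10^{-7}$, the interval $[0,r]$ is not admissible.

Suppose otherwise, and let $u$ be given by Lemma 3. For $k=1,\dots,4$, we have $u(k)=\log\cos k\pi r<0$ and $u(k/(1-r/2))=0$. Counting multiplicity, each of $(1,2)$, $(2,3)$ and $(3,4)$ must then contain a second zero. Together with the origin, this gives eight zeros.

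Regard $f=\tanh(\pi u/56)$ as a function of $w=\zeta^2/(50-\zeta^2)$. By Lemma 3, it is holomorphic and bounded by $1$ for $|w|<0.999$. In the unit disc, the pseudo-hyperbolic distance between $w(1)$ and $w(\zeta)$ is $|\zeta^2-1|/(49-\zeta^2)$ for $0\le\zeta<5$. The Schwarz lemma with the eight zeros gives

$$\big|f|_{\zeta=1}\big|\le1.1\cdot\frac1{49}\cdot\frac r{48}\Big(\frac3{45}\cdot\frac8{40}\cdot\frac{15}{33}\Big)^2<1.8\cdot10^{-8}\,r .$$

The factor $1.1$ covers the smaller disc and the shifts of order $r$. But $u(1)=\log\cos\pi r$ gives $\big|f|_{\zeta=1}\big|>0.27r^2=2.7\cdot10^{-8}\,r$, a contradiction.

On a rod of one meter with $N=5$, every controller in (1) therefore fails for some sensor position within $0.1$ micrometer of the actuator.

## VI. Conclusions

For system (1), the optimal tolerance to a constant sensor displacement has been determined to exponential order in $N$, at each fixed position and over each segment. The generic exponent is affine in the position. It drops near every fraction with odd numerator, by the amount given in (5).

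The subexponential factors remain open, as does the controller order needed to approach the optimum. The results do not cover time-varying or nonlinear controllers.

## Appendix A. Proof of Lemma 1

On $\Omega$ we have $\mathrm{Re}(r^2)>1$, and $y$ avoids the cuts of $\mathrm{artanh}$. So $V$ is holomorphic, even and real. Differentiation gives

$$V'(y)=-\frac{2y}r\,\mathrm{artanh}\frac1r-2\,\mathrm{artanh}\,y.\tag{17}$$

The only singularities of $V'$ on $\overline\Omega$ are logarithmic ones at $\pm1$. Hence $V$ is continuous on $\overline\Omega$.

(a) For $\mathrm{Im}\,y>0$,

$$V(y)+\mathrm i\pi y=\int_0^1\big[\log(2-t^2-y^2)-\log(t^2-y^2)\big]\,\mathrm dt .$$

Indeed, both sides are holomorphic, and elementary integration shows that they agree at $y=\mathrm i\eta$. By symmetry and continuity,

$$U(y)=\int_0^1\log\Big|\frac{2-t^2-y^2}{t^2-y^2}\Big|\,\mathrm dt\quad\text{on }\overline\Omega .$$

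This tends to zero at infinity. The claims on its sign follow from

$$|2-t^2-y^2|^2-|t^2-y^2|^2=4(1-t^2)\big(1-\mathrm{Re}(y^2)\big).$$

(b) On $\Omega\cap\{x>0\}$, the function $\partial_xU=\mathrm{Re}\,V'$ is harmonic. By (17), it is bounded above, vanishes on the imaginary axis and tends to $-\infty$ at $1$. By (a), it is nonpositive on the hyperbola. The maximum principle for functions bounded above, with infinity as the only exceptional boundary point, shows that it is negative. Symmetry handles $x<0$.

(c) By (17),

$$v'(\eta)=2\arctan\eta+2\int_0^1\frac{\eta\,\mathrm dt}{2-t^2+\eta^2}.$$

For $m\ge1$, the derivative of $\eta/(m+\eta^2)$ is $(m-\eta^2)/(m+\eta^2)^2$, which exceeds $-1/(1+\eta^2)$. Hence $v''>0$. $\square$

## Appendix B. Finite-dimensional realization

We complete the proof of Lemma 5. Here $N$ is fixed and constants may depend on it. Even functions of $\zeta$ are regarded as functions of $s$.

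Let $\mathscr A$ be the algebra of functions holomorphic for $\mathrm{Re}\,s>0$ and continuous on the closed half-plane, including infinity, with the uniform norm. It is isomorphic to the disc algebra, so polynomials in $1/(s+1)$ are dense in it. We use the following case of the Beurling–Rudin theorem [12]: if $W\in\mathscr A$ is outer and vanishes only at infinity, then $W\mathscr A$ is dense in $\{f\in\mathscr A:f(\infty)=0\}$.

Let $\theta_1=\min J$, and define

$$\Pi=\prod_{1\le k\le N}\frac{s-s_k}{s+1},\qquad Q=\frac{\sin\pi\zeta}{\pi\zeta\,\Pi},\qquad W=\frac{e^{-\theta_1\sqrt{s+1}}}{\sqrt{s+1}},\qquad H_{\theta'}=\frac{\cos((1-\theta')\pi\zeta)}{(s+1)Q}.$$

The function $W$ is outer, since $\log W$, transferred to the disc, lies in the Hardy space $H^1$. The function $Q$ has no zero in the closed half-plane, and $|Q|$ is comparable there to $e^{\pi|\mathrm{Im}\,\zeta|}/|s+1|^{1/2}$. Also, $\pi|\mathrm{Im}\,\zeta|=\mathrm{Re}\sqrt{s+1}+O(1)$.

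It follows that $H_{\theta'}/W$ is bounded uniformly for $\theta'\in J$. By (13) and $\theta-\theta_1<\delta$, the function $f=(s+1)YQW$ belongs to $\mathscr A$ and vanishes at infinity. Condition (13) also shows that $X=(1-Y\cos\alpha\pi\zeta)/\Pi$ belongs to $\mathscr A$, with $X(\infty)=1$.

We can therefore choose polynomials $R_0,R_1$ in $1/(s+1)$, with $R_0(\infty)=1$, that make $R_0-X$ and $R_1W-f$ arbitrarily small. Averaging each with its reflection $\overline{R_j(\bar s)}$ makes them real.

For a large integer $m$, put $d=(s+1)^mR_0$ and $n=(s+1)^{m-1}R_1$. These are real polynomials, $d$ is monic, and $\deg n<\deg d$. The companion form realizes them by a triple $(A,B,C)$. With $G=(s+1)^mQ$, equation (2) gives

$$\frac{F_{\theta'}}G-\tilde F_{\theta'}=(R_0-X)\Pi+(R_1W-f)\frac{H_{\theta'}}W .$$

For sufficiently close approximations, the right side has modulus at most $1/4$ for all $\theta'\in J$. $\square$

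## References

[1] M. Bajodek, H. Lhachemi, and G. Valmorbida. Instability conditions for reaction-diffusion-ODE systems. arXiv:2303.04446, 2023.

[2] S. Dolecki. Observability for the one-dimensional heat equation. *Studia Math.*, 48, 1973.

[3] H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. *Arch. Rational Mech. Anal.*, 43, 1971.

[4] L. Grüne and T. Meurer. Finite-dimensional output stabilization for a class of linear distributed parameter systems – a small-gain approach. arXiv:2104.06102, 2021.

[5] R. Katz and E. Fridman. Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs. *Automatica*, 122, 2020.

[6] P. P. Khargonekar and A. Tannenbaum. Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Automat. Control*, 30, 1985.

[7] E. Lauga and T. R. Bewley. The decay of stabilizability with Reynolds number in a linear model of spatially developing flows. *Proc. R. Soc. Lond. A*, 459, 2003.

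[8] H. Lhachemi and C. Prieur. Stability analysis of reaction-diffusion PDEs coupled at the boundaries with an ODE. arXiv:2103.04775, 2021.

[9] E. H. Maslen. Positive real zeros in flexible beams. *Shock and Vibration*, 2(6), 1995.

[10] R. H. Middleton and D. E. Miller. On the achievable delay margin using LTI control for unstable plants. *IEEE Trans. Automat. Control*, 52, 2007.

[11] A. Ringh, J. Karlsson, and A. Lindquist. On analytic interpolation with non-classical constraints for solving problems in robust control. arXiv:2010.14018, 2020.

[12] W. Rudin. The closed ideals in an algebra of analytic functions. *Canad. J. Math.*, 9, 1957.

[13] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.
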